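# Decoupling a Paired Sample: Permutation Baselines, Sample Splitting, and Maximal Correlation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many independence tests and predictive baselines need data in which features and labels keep their marginal laws but are independent. Permuting the labels does not produce such data. Taking features and labels from disjoint rows does, but halves the sample.

We ask how many independent pairs can be made from $n$ dependent ones, with vanishing total variation error. The answer is $n/(1+\rho)$ to first order, where $\rho$ is the maximal correlation. For a given bound on $\rho$, any smaller rate is attained by one rank-based procedure, for all laws with a square-integrable density ratio.

For $k\times k$ tables with bounded density ratio we prove an all-or-nothing law. The optimal rate is $1/(1+\rho)$ if $k=o(n)$, and exactly $1/2$ otherwise. Dependence can therefore be removed at the optimal rate when almost all of the $k^2$ cells are still empty.

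## 1. Introduction

### 1.1. Setting: destroying dependence

Burkart and Király [7, Section 3.7] observe that a learner trained on permuted labels may still find the true prediction rule. Their example matches the most frequent label to the most frequent feature, so it exploits the marginal laws.

Permutation also leaks information that is not in the marginal laws. Let $X$ be a fair sign, and let either $Y=X$ or $Y=-X$. Both models have the same marginals. Yet comparing the numbers of positive features and positive labels identifies the model from a permuted sample, with probability tending to one.

This second leak is closed if the training set is close, as a whole, to an i.i.d. sample from $P_X\otimes P_Y$. *Sample splitting*, which pairs the features of one half of the rows with the labels of the other half, achieves this exactly. Our question is: **must half of the data be given up?**

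### 1.2. Correlated thinning

Keeping more than half of the features and more than half of the labels forces some rows to contribute both. This correlates the two histograms. We cancel the correlation by making the *deletions* negatively correlated.

The following heuristic gives the constant. Let $S$ be the cross-correlation matrix of the histograms, which has norm $\rho$. If a fraction $r$ is kept, the standardized histogram becomes about $\sqrt r\,\xi+\sqrt{1-r}\,g$, where $\xi$ is the original histogram and $g$ is the deletion noise. Cancellation requires $g$ to have cross-correlation $-\frac r{1-r}S$. Such noise exists exactly when $r\le 1/(1+\rho)$.

### 1.3. Principal contributions

- The optimal rate is $1/(1+\rho)$, on arbitrary standard Borel spaces and without smoothness assumptions (Theorem 1). For a normal pair with correlation $0.2$, almost $5/6$ of the data can be kept.
- The same rate is achievable conditionally on a categorical variable (Corollary 3.5).
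- On $k\times k$ tables with bounded density ratio, splitting can be beaten if and only if $k=o(n)$, and then the full rate $1/(1+\rho)$ is available (Theorem 2).

### 1.4. Paper overview

Section 2 reviews earlier work. Section 3 develops correlated thinning and treats a fixed law. Section 4 treats large alphabets, and Section 5 discusses limitations. The appendix collects elementary matrix estimates.

## 2. Sampling from a product of marginals

### 2.1. The state of the art

**Permutation and splitting.** Lopez-Paz and Oquab [12] use permuted samples in classifier-based independence testing. Sen et al. [15] turn $2n$ rows into $n$ approximately conditionally independent rows, with a total variation guarantee for a single row. In distribution testing it is routine to spend two rows on one draw from $P_X\otimes P_Y$. Testing independence on a $k\times k$ table at a fixed distance takes order $k$ rows [1].

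**Broken samples.** Bai and Hsing [5] and Jiao, Wu and Xu [10] determine when a permuted sample from a known law can be told apart from an independent one. Their criteria involve the maximal correlation and the $\chi^2$-information. This is the closest earlier work, and their second-moment formula is the fixed-sample counterpart of (1) below. They study detection of the leak, whereas we study its removal.

**Comparison of experiments.** Our error criterion is a Le Cam deficiency. So is that of sample amplification [2, 3], which asks for additional draws from the *same* law and can also be easier than learning. Converting Gaussian experiments by adding noise is classical [8], as is the use of binomial–normal quantile couplings to compare experiments [6].

### 2.2. Issues in current methodology

We know of no earlier procedure that achieves a rate above $1/2$ with vanishing error, and of no earlier converse. For one fixed finite table, Gaussian approximation suggests the answer, as in Section 1.2. It does not cover continuous data, where dependence persists within histogram bins. Nor does it cover $k\ll n\ll k^2$, where $S$ cannot be estimated in the Hilbert–Schmidt norm, which is the norm that controls total variation.

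## 3. Decoupling a paired sample

### 3.1. Mathematical setting

Let $P$ be a law on a product of standard Borel spaces. Write $P^\perp=P_X\otimes P_Y$, and $c=dP/dP^\perp$ when this exists. The maximal correlation [13] is
$$\rho(P)=\sup_{f_1,f_2}\operatorname{Corr}(f_1(X),f_2(Y)).$$

**Definition 3.1.** A *decoupler of rate* $R\in(0,1]$ is a sequence of Markov kernels $D_n$ from $n$ pairs to $m=\lfloor Rn\rfloor$ pairs. Its error is
$$\operatorname{err}_n(P)=\operatorname{TV}\big(D_nP^{\otimes n},\,(P^\perp)^{\otimes m}\big).$$

The kernels do not depend on $P$. They may output values that were never observed, although ours will not. The operator, Hilbert–Schmidt and Euclidean norms are written $\|\cdot\|$, $\|\cdot\|_{\rm HS}$ and $|\cdot|$.

Our procedures embed both sample spaces in $\mathbb R$, break ties at random, and select observations using only their ranks. By the distributional transform [14], we may therefore analyse them as if both marginals were uniform on $[0,1]$. This replaces $c$ by its composition with the two quantile functions. It preserves $\rho$, the $L^2$ norm of $c$, and any upper bound on $c$.

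Let $\mathbb I$ be the disjoint union of a feature copy and a label copy of $[0,1]$. Let $T$ be the symmetric operator on $L^2(\mathbb I)$ whose kernel is $c$ between opposite copies and zero within a copy. Let $T^0$ be the same operator for $c\equiv1$, and put $S=T-T^0$. Then
$$\|T\|=\|T^0\|=1,\qquad \|S\|=\rho(P),\qquad \|T\|_{\rm HS}^2=2\textstyle\int c^2 .$$

We will cut each copy into $K$ intervals, called *bins*. The set of all $2K$ bins is $V$, and $p_v$ is the length of bin $v$. For $G\subseteq V$, let $M_G$ be the compression of an operator $M$ to the span of the orthonormal functions $1_v/\sqrt{p_v}$, $v\in G$. We regard $M_G$ both as an operator and as a matrix.

### 3.2. Gaussian and Poisson likelihood ratios

We use the standard Fock representations of two reference measures [9, 11].

- For a standard Gaussian vector $g$, put $\mathcal E(u)=\exp(\langle u,g\rangle-|u|^2/2)$.
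- For a Poisson process $\mathcal N$ of intensity $\lambda$ on $\mathbb I$ and bounded $u$, put $\mathcal E(u)=e^{-\sqrt\lambda\int u}\prod_{x\in\mathcal N}(1+u(x)/\sqrt\lambda)$.

In both cases $\mathbb E\,\mathcal E(u)\mathcal E(u')=e^{\langle u,u'\rangle}$. The identification $\mathcal E(u)=\sum_j u^{\otimes j}/\sqrt{j!}$ extends to an isometry between $L^2$ and the symmetric Fock space. For a symmetric Hilbert–Schmidt operator $M$ with $\|M\|<1$, define
$$\Omega_M=\sum_{j\ge0}\frac{\sqrt{(2j)!}}{2^j\,j!}\operatorname{Sym}(M^{\otimes j}),\qquad\text{so that}\qquad \langle\Omega_M,\mathcal E(u)\rangle=e^{\langle u,Mu\rangle/2}.$$
In the Gaussian case, $\Omega_M(g)$ is the density of $N(0,I+M)$ with respect to $N(0,I)$. A Gaussian integral gives, for matrices,
$$\langle\Omega_M,\Omega_{M'}\rangle=\det(I-MM')^{-1/2}.\tag{1}$$

If $M=M_G$, then $\Omega_M(\mathcal N)$ depends only on the bin counts $N_v$, $v\in G$. Its coefficients in products of orthonormal Charlier polynomials $C_j(N_v)$ equal those of $\Omega_M(g)$ in products of orthonormal Hermite polynomials $H_j(g_v)$. This holds because the two versions of $\mathcal E$ are the generating functions of these polynomials.

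Call a family of symmetric operators *tame* if $\sup\|M\|<1$ and $\sup\|M\|_{\rm HS}<\infty$.

**Lemma 3.2.** On a tame family:

(i) $\|\Omega_M\|_2$ is bounded;

(ii) the part of $\Omega_M$ of degree above $D$ tends to zero uniformly as $D\to\infty$;

(iii) $M\mapsto\Omega_M$ is uniformly continuous from Hilbert–Schmidt norm to $L^2$.

*Proof.* Choose $t>1$ such that the operators $tM$ are still tame. By (1), $\|\Omega_{tM}\|_2$ is bounded. For infinite rank, apply this to finite-rank compressions and use Fatou's lemma. The degree-$2j$ part of $\Omega_M$ is $t^{-j}$ times that of $\Omega_{tM}$, which proves (i) and (ii). Each homogeneous part is Lipschitz in $M$ on Hilbert–Schmidt-bounded sets, so (iii) follows from (ii). ∎

### 3.3. Cancellation by thinning

Fix $\rho_0\in(0,1)$ and $R<1/(1+\rho_0)$. Choose
$$R<r<\frac1{1+\rho_0},\qquad \frac Rr<\alpha<1,\qquad \beta=\frac{r\alpha}{1-r}.$$
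Then $\beta\rho_0<1$. Write $\Phi$ for the standard normal distribution function.

> **Algorithm 1: Correlated thinning**
>
> 1. Use $o(n)$ pilot rows to construct bins $V$ and a random vector $g\in\mathbb R^V$.
> 2. Let $n'$ be the number of remaining rows minus $n^{2/3}$. Take a Poisson$(n')$ number of these rows. Retain each feature and each label independently with probability $\alpha$.
> 3. If bin $v$ contains $N_v$ retained points, let $A_v$ be the $\Phi(g_v)$-quantile of $\operatorname{Bin}(N_v,r)$. Keep $A_v$ of these points, chosen uniformly.
> 4. Choose and order $m$ kept features and $m$ kept labels uniformly at random, and pair them.
>
> If a step runs out of data, the output is arbitrary.

Step 2 runs out of data with vanishing probability, so we ignore that event. Put $\lambda=\alpha n'$. Let $\mathcal N$ and $\mathcal A$ be the point processes on $\mathbb I$ after steps 2 and 3.

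Let $Q$ be the reference law under which $\mathcal N$ is Poisson of intensity $\lambda$ and $g$ is an independent standard Gaussian vector. Under $Q$, step 3 is ordinary independent thinning. Hence $\mathcal A$ is Poisson of intensity $r\lambda$ and is independent of the deleted points.

The next lemma justifies the heuristic of Section 1.2, with no restriction on the number of bins.

**Lemma 3.3.** Suppose $\min_{v\in G}\lambda p_v\to\infty$. Uniformly over a tame family of matrices $M,M'$ indexed by $G$,
$$\big\|\,\mathbb E_Q[\Omega_M(\mathcal N)\,\Omega_{M'}(g)\mid\mathcal A]-\Omega_{rM+(1-r)M'}(\mathcal A)\,\big\|_2\to0 .$$

*Proof.* Consider first one bin, and drop its subscript. Let $\Theta_v$ be conditional expectation from functions of $(N,g)$ to functions of $A$, written in the bases $C_i(N)H_j(g)$ and $C_l(A)$. Let $\Theta$ be its Gaussian analogue in Hermite bases: conditional expectation given $\sqrt r\,\xi+\sqrt{1-r}\,g$, for independent standard normals $\xi,g$.

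We claim that $\Theta_v\to\Theta$ in norm on every basis vector as $\lambda p_v\to\infty$. Let $\zeta,\zeta'$ be the standardizations of the independent Poisson variables $A$ and $N-A$. The standardization of $N$ is $\sqrt r\,\zeta+\sqrt{1-r}\,\zeta'$. By convergence of binomial quantiles,
$$\sqrt{1-r}\,\zeta-\sqrt r\,\zeta'=\frac{A-rN}{\sqrt{r(1-r)\lambda p_v}}=g+o_P(1).$$
Moments of every order stay bounded, so the error vanishes in every $L^q$, $q<\infty$. As polynomials in the standardized count, Charlier polynomials converge coefficientwise to Hermite polynomials. Thus $C_i(N)H_j(g)$ differs by $o(1)$ in $L^2$ from
$$H_i\big(\sqrt r\,\zeta+\sqrt{1-r}\,\zeta'\big)\,H_j\big(\sqrt{1-r}\,\zeta-\sqrt r\,\zeta'\big).$$
Conditioning on $A$ integrates out $\zeta'$, whose moments converge to the normal ones. This proves the claim.

Now consider all bins. Given the counts $A_v$, the positions in $\mathcal A$ carry no information on the $N_v$ or on $g$. The conditional expectation in the lemma is therefore $\bigotimes_v\Theta_v$. Since covariances add, we have exactly
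$$\Theta^{\otimes G}(\Omega_M\otimes\Omega_{M'})=\Omega_{rM+(1-r)M'} .$$
By Lemma 3.2, it suffices to compare the two contractions on vectors $F$ of total degree at most a fixed $D$.

Write $F=\sum_U F_U$, where $F_U$ collects the basis terms with positive degree exactly at the bins in $U$. Only sets with $|U|\le D$ occur. Both $\Theta_v$ and $\Theta$ preserve constants and preserve mean zero, so images belonging to different $U$ are orthogonal. Let $\epsilon$ be the largest norm of $\Theta_v-\Theta$, $v\in G$, on degrees at most $D$. Telescoping over the bins of each $U$ gives
$$\Big\|\Big(\bigotimes\nolimits_v\Theta_v-\Theta^{\otimes G}\Big)F\Big\|_2\le D\epsilon\|F\|_2 .$$
The claim shows that $\epsilon\to0$. ∎

**Proposition 3.4.** Let $P$ and $V$ depend on $n$, with $\rho(P)\le\rho_0$ and $\int c^2$ bounded. Suppose there are sets $G\subseteq V$ with
$$\min_{v\in G}np_v\to\infty,\qquad \sum_{v\notin G}p_v\to0,\qquad \|T-T_G\|_{\rm HS}\to0.\tag{2}$$
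If $g$ is independent of the non-pilot rows, then Algorithm 1 has error at most
$$\operatorname{TV}\big(\operatorname{law}(g),\,N(0,I-\beta S_V)\big)+o(1).$$

*Proof.* By data processing we may assume $g\sim N(0,I-\beta S_V)$. The generating functional of the Poisson process of rows gives, under the true law,
$$\mathbb E\,\mathcal E(u)=\exp\Big(\alpha\iint u(x)u(y)c(x,y)\,dx\,dy\Big)=e^{\langle u,\alpha Tu\rangle/2},$$
where $x$ and $y$ range over the feature and label copies. Generating functionals determine finite signed measures on configurations. Hence $(\mathcal N,g)$ has $Q$-density $\Omega_{\alpha T}(\mathcal N)\,\Omega_{-\beta S_V}(g)$.

By (2), also $\|T^0-T^0_G\|_{\rm HS}\to0$ and $\|S_V-S_G\|_{\rm HS}\to0$. Lemma 3.2 lets us replace the density by $\Omega_{\alpha T_G}\Omega_{-\beta S_G}$, at $L^2$ cost $o(1)$. Our choice of $\beta$ gives
$$r\alpha T_G-(1-r)\beta S_G=r\alpha T^0_G .$$
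By Lemmas 3.3 and 3.2, the density of $\mathcal A$ is $\Omega_{r\alpha T^0}(\mathcal A)+o(1)$ in $L^2$.

The density $\Omega_{r\alpha T^0}$ describes step 2 with $c\equiv1$ and retention probability $r\alpha$. Under it, all points are independent and uniform given the two totals. Each total is Poisson$(r\alpha n')$, and exceeds $m$ with probability tending to one. ∎

For random bins, we apply the proposition conditionally on $V$. By passing to almost surely convergent subsequences, it suffices that (2) holds in probability.

### 3.4. Maximal correlation is the price of independence

**Theorem 1.**

(i) Let $\rho_0\in(0,1)$ and $R<1/(1+\rho_0)$. There is a decoupler of rate $R$ such that $\operatorname{err}_n(P)\to0$ for every $P$ with $\rho(P)\le\rho_0$ and $c\in L^2(P^\perp)$.

(ii) Let $P$ be any law and $1/(1+\rho(P))<R\le1$. There are a bounded centred function $\psi$ and $t_0>0$ with the following property. For $dP_t=(1+t\psi)\,dP$, every decoupler of rate $R$ has $\operatorname{err}_n(P_t)\not\to0$ for almost every $t\in(0,t_0)$.

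*Proof.* (i) Let $K=\lfloor n^{1/5}\rfloor$. Take $K^4$ pilot rows, and cut each axis into $K$ bins at every $K^3$-th order statistic. The uniform empirical distribution function has error $O_P(K^{-2})$, so $\max_v|Kp_v-1|\to0$ in probability. Approximating $c$ in $L^2$ by continuous functions shows that (2) holds with $G=V$.

Let $\widehat P$ be the empirical law of $K^4$ further rows. Put $\widehat S_{vw}=K\widehat P(v\times w)-1/K$ for opposite bins, symmetrically, and zero otherwise. Given the bins, the variances of these entries sum to at most $2K^{-2}$. The bias has Hilbert–Schmidt norm $o_P(1)$, because $K\sqrt{p_vp_w}\to1$ uniformly. Thus $\|\widehat S-S_V\|_{\rm HS}\to0$ in probability.

Draw $g\sim N(0,I-\beta\widehat S)$ if $\beta\|\widehat S\|<1$, and put $g=0$ otherwise. Lemma 3.2 and Proposition 3.4 give the claim.

(ii) Choose bounded standardized $f_1(X),f_2(Y)$ with correlation $\rho'>1/R-1$, and let $\psi=f_1+f_2$. Let $\mathcal I(t)$ and $\mathcal I^\perp(t)$ be the Fisher informations of $P_t$ and $P_t^\perp$. Then $\mathcal I(0)=2(1+\rho')$. By Cauchy–Schwarz against $f_1$ and $f_2$,
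$$\mathcal I^\perp(0)=\|\mathbb E[\psi\mid X]\|_2^2+\|\mathbb E[\psi\mid Y]\|_2^2\ge2(1+\rho')^2 .$$
By continuity, $R\,\mathcal I^\perp(t)>\mathcal I(t)$ on some interval $(0,t_0)$.

Compare the parameters $t$ and $t+n^{-1/2}$. By local asymptotic normality [16, Theorem 7.2], the total variation distance between the two input laws tends to $2\Phi(\sqrt{\mathcal I(t)}/2)-1$. The distance between the two target laws tends to the larger number $2\Phi(\sqrt{R\,\mathcal I^\perp(t)}/2)-1$. Kernels cannot increase total variation, so
$$\liminf_n\big[\operatorname{err}_n(P_t)+\operatorname{err}_n(P_{t+n^{-1/2}})\big]>0 .$$

We finish as in Bahadur's superefficiency argument [4]. Let $E$ be the set of $t\in(0,t_0)$ with $\operatorname{err}_n(P_t)\to0$. The integral of the bracket over $E$ is at most
$$2\int_E\operatorname{err}_n(P_t)\,dt+\operatorname{Leb}\big((E+n^{-1/2})\setminus E\big)\to0 .$$
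Fatou's lemma gives $\operatorname{Leb}(E)=0$. ∎

In particular, the constant in (i) is optimal. For $R>1/(1+\rho_0)$, apply (ii) to two fair signs with correlation strictly between $1/R-1$ and $\rho_0$. For small $t$, the law $P_t$ has $\rho(P_t)\le\rho_0$ and $c\le2$.

### 3.5. Conditional independence

**Corollary 3.5.** Let $Z$ take finitely many values. Suppose each conditional law of $(X,Y)$ given $Z=z$ satisfies the assumptions of Theorem 1(i). For $R<1/(1+\rho_0)$, one can turn $n$ triples into $\lfloor Rn\rfloor$ i.i.d. triples from $P_ZP_{X|Z}P_{Y|Z}$, with vanishing total variation error.

*Proof.* Apply Theorem 1(i) within each stratum, at a rate strictly between $R$ and $1/(1+\rho_0)$. Keep $Z_1,\dots,Z_m$, and attach to each a new output pair from its stratum. Given all the $Z_i$, the strata are independent i.i.d. samples. By the law of large numbers, they supply enough pairs with probability tending to one. ∎

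## 4. Large alphabets

Fix $\rho_0\in(0,1)$ and $B\ge2$. Let $\mathcal P_k$ be the set of laws on $\{1,\dots,k\}^2$ with $\rho(P)\le\rho_0$ and $c\le B$. The marginals are arbitrary and unknown, and $k=k_n\ge2$. In Sections 4.1 and 4.2 we assume $k=o(n)$ and consider an arbitrary sequence $P\in\mathcal P_k$.

### 4.1. Choice of bins

Put
$$s=\lfloor(n/k)^{1/4}\rfloor,\qquad K=ks,\qquad \ell=\lfloor\sqrt s\rfloor .$$
Then $\ell\to\infty$ and $Ks=o(n)$. Cut each axis at every $s$-th order statistic of $Ks-1$ pilot rows. On each axis the bin lengths are Dirichlet$(s,\dots,s)$, so
$$\Delta:=K\sum_{v\in V}(p_v-1/K)^2\qquad\text{satisfies}\qquad\mathbb E\Delta\le2/s .$$
We condition on the bins, and may assume $\Delta\to0$.

Let $G=\{v:p_v\ge1/(2K)\}$. At most $4K\Delta$ bins lie outside $G$, and at most $2k$ bins straddle a boundary between symbols. By Cauchy–Schwarz, these $o(K)$ bins have total length $o(1)$. The kernel of $T-T_G$ is bounded by $B$, and vanishes unless one argument lies in such a bin. Hence (2) holds.

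### 4.2. Correlated noise without estimation

It remains to draw $g\sim N(0,I-\beta S_V)$ approximately. Instead of estimating $S_V$, we multiply by it, using $\ell$ rows per bin. We then add Gaussian noise so that the sampling error and the added noise together look standard normal.

> **Algorithm 2: Noisy multiplication by $\gamma S_V$**
>
> *Input:* $h\in\mathbb R^V$ and a constant $\gamma>0$.
>
> 1. Take two fresh batches of $Ks$ rows, one for the feature bins and one for the label bins. Call a bin $v$ *served* if at least $\ell$ rows of its batch have an entry in $v$.
> 2. For served $v$, take the first $\ell$ such rows, and let $U_v$ be the set of bins containing their other entries. For unserved $v$, let $U_v=\emptyset$. Put $a_v=(\gamma/\ell)1_{U_v}\in\mathbb R^V$.
> 3. With independent standard normals $z_v$, return
> $$h'_v=\langle a_v,h\rangle+\sqrt{1-|a_v|^2}\,z_v-\frac\gamma K\sum_{w\text{ opposite }v}h_w .$$

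Note that $|a_v|^2\le\eta:=\gamma^2/\ell\to0$. We assume $\eta\le1/2$.

**Lemma 4.1.** Let $\delta_n(h)=\operatorname{TV}\big(\operatorname{law}(h'\mid h),\,N(\gamma S_Vh,I)\big)$. If $h\sim N(0,I)$, then $\mathbb E\,\delta_n(h)\to0$.

*Proof.* Condition on the set of served bins. The vectors $a_v$ are then independent. Let $\bar A$ be the matrix with rows $\bar a_v=\mathbb Ea_v$. Let $\Pi$ have entry $1/K$ for opposite bins and zero otherwise. Appendix A shows that
$$\|\bar A\|_{\rm HS}=O(1),\qquad \|\bar A-\gamma\Pi-\gamma S_V\|_{\rm HS}\to0\ \text{ in probability}.\tag{3}$$

We first replace each $a_v$ by $\bar a_v$. The last term in step 3 is a common shift and plays no role here. Let $m_a(h,\cdot)$ be the density of $N(\langle a,h\rangle,1-|a|^2)$ with respect to $N(0,1)$. Take both arguments of $m_a$ to be independent and standard normal. Then (1) gives
$$\langle m_a,m_b\rangle=\frac1{1-\langle a,b\rangle}=1+\langle a,b\rangle+\chi(\langle a,b\rangle),\qquad \chi(x)=\frac{x^2}{1-x}.$$
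Put $f=\mathbb E\,m_{a_v}$ and $\bar f=m_{\bar a_v}$, and let $a'_v$ be an independent copy of $a_v$. The constant and linear terms cancel in
$$\|f-\bar f\|_2^2=\mathbb E\chi(\langle a_v,a_v'\rangle)-2\,\mathbb E\chi(\langle a_v,\bar a_v\rangle)+\chi(|\bar a_v|^2)\le4\eta|\bar a_v|^2 .$$
Here we used that all the inner products lie in $[0,\eta]$, where $0\le\chi(x)\le2\eta x$. Likewise $\|\bar f-1\|_2^2\le2|\bar a_v|^2$.

Treating $\bar f\ge1/2$ and $\bar f<1/2$ separately gives
$$\big(\sqrt f-\sqrt{\bar f}\,\big)^2\le2(f-\bar f)^2+2|f-\bar f|\,|\bar f-1| .$$
The squared Hellinger distance in coordinate $v$, averaged over $h$, is therefore at most $14\sqrt\eta\,|\bar a_v|^2$. Given $h$, the coordinates are independent. By subadditivity, the averaged squared Hellinger distance for the whole vector is at most $14\sqrt\eta\,\|\bar A\|_{\rm HS}^2\to0$.

After the replacement, $h'$ given $h$ is Gaussian with mean $(\bar A-\gamma\Pi)h$ and independent coordinates of variance $1-|\bar a_v|^2$. Its Kullback–Leibler divergence from $N(\gamma S_Vh,I)$, averaged over $h$, is at most
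$$\tfrac12\|\bar A-\gamma\Pi-\gamma S_V\|_{\rm HS}^2+\tfrac12\eta\|\bar A\|_{\rm HS}^2 .$$
Use (3) and Pinsker's inequality, and average over the served set. ∎

**Proposition 4.2.** If $k=o(n)$ and $R<1/(1+\rho_0)$, some decoupler of rate $R$ has $\sup_{P\in\mathcal P_k}\operatorname{err}_n(P)\to0$.

*Proof.* Write $\sqrt{1-\beta t}=\sum_jb_jt^j$. For constants $J$ and $\gamma$, put
$$\varphi(t)=\sum_{i=0}^J\gamma^{-2i}\Big(\sum_{j=i}^Jb_jt^{j-i}\Big)^2 .$$
Since $\beta\rho_0<1$, letting $\gamma\to\infty$ and then $J\to\infty$ gives $\varphi\to1-\beta t$ in $C^1[-\rho_0,\rho_0]$. For any $\epsilon>0$ we can therefore fix $J$ and $\gamma$ such that
$$|\varphi(t)/\varphi(0)-(1-\beta t)|\le\epsilon|t|\qquad(|t|\le\rho_0).\tag{4}$$

Draw $h^{(0)}\sim N(0,I)$, obtain $h^{(j)}$ from $h^{(j-1)}$ by Algorithm 2, and set
$$g=\varphi(0)^{-1/2}\sum_{j=0}^Jb_j\gamma^{-j}h^{(j)} .$$
This uses $2JKs=o(n)$ rows.

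Compare with the ideal chain $h^{(j)}=\gamma S_Vh^{(j-1)}+z^{(j)}$, where the $z^{(j)}$ are independent standard Gaussian vectors. There, $h^{(j)}$ has covariance $I+\sum_{i=1}^j(\gamma S_V)^{2i}$. The added matrix is positive semidefinite with bounded trace. So the law of $h^{(j)}$ has bounded Kullback–Leibler divergence from $N(0,I)$, and is contiguous to it. Lemma 4.1 then gives $\mathbb E\,\delta_n(h^{(j)})\to0$ under the ideal chain. The total variation distance between the two chains is at most the sum of these terms over $j<J$, and tends to zero.

Under the ideal chain, $g\sim N(0,\varphi(S_V)/\varphi(0))$. By (4), this covariance is within $\sqrt2B\epsilon$ of $I-\beta S_V$ in Hilbert–Schmidt norm. Lemma 3.2 and Proposition 3.4 bound the limit superior of the error by a quantity that vanishes with $\epsilon$. The sequence $P$ was arbitrary, so the bound is uniform over $\mathcal P_k$. Finally, let $\epsilon\to0$ sufficiently slowly with $n$. ∎

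### 4.3. The obstruction from rare symbols

When $k$ is of order $n$, many symbols can occur only once. We give such symbols three hidden attributes. The first stops the decoupler from inventing symbols. The second forces it to use rows in which both entries are rare. The third exposes the rows from which it uses both entries.

**Proposition 4.3.** If $k/n\not\to0$, no decoupler of rate $R>1/2$ has $\sup_{P\in\mathcal P_k}\operatorname{err}_n(P)\to0$.

*Proof.* Suppose one does. Pass to a subsequence with $k\ge\kappa n$, where $0<\kappa\le1$. For a small constant $\nu\in(0,1/2)$, put
$$L=\lfloor\kappa n/9\rfloor,\qquad\mu=\nu L/n\le\nu,\qquad\theta=\rho_0/7,\qquad\theta'=\frac{\theta\mu}{1-\mu}.$$
Constants in $O(\cdot)$ below depend only on $\theta$.

*Construction.* Regard the feature and label alphabets as disjoint. Each has a common symbol $*$ and $8L$ rare symbols
$$x=(i,e,e',b)\in\{1,\dots,L\}\times\{\pm1\}^2\times\{0,1\}.$$
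Call $i$ the *index* of $x$. On each side, draw independent fair signs $\sigma_i,\tau_i$ and fair bits $b(i,e,e')$. A rare symbol is *valid* if $b=b(i,e,e')$. Each marginal gives mass $1-\mu$ to $*$ and mass $\mu/(4L)$ to every valid symbol.

Put $f(x)=\sigma_ie$ and $u(x)=\tau_ie'$. For rare $x,y$, define
$$c(x,y)=\big(1+\theta f(x)f(y)\big)\big(1+\theta u(x)\big)\big(1+\theta u(y)\big),$$
$$c(x,*)=1-\theta'u(x),\qquad c(*,y)=1-\theta'u(y),\qquad c(*,*)=1 .$$
The functions $f$, $u$ and $fu$ sum to zero over the valid symbols of each index. It follows that $c$ defines a law with the stated marginals, and that the two indices of a row are independent, counting $*$ as an index. Since $|c-1|\le7\theta=\rho_0$, this law lies in $\mathcal P_k$.

All expectations now include the hidden variables. The likelihood factorizes, so given the data, the vector $\sigma$, the individual $\tau_i$ and the individual bits are independent. Conditioning also on the output changes nothing.

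Call a row a *link* if both its entries are rare. Call a link *lonely* if neither of its indices occurs in another row. In expectation:

- there are $n\mu^2$ links;
- at most $2\nu n\mu^2$ links are not lonely;
- at most $\nu n\mu$ rows have a rare feature whose index occurs in another row.

*Step 1: few symbols are invented.* Call a rare output symbol *new* if it does not occur in the data. Given data and output, $t$ distinct new symbols are all valid with probability at most $2^{-t}$. All rare output symbols are valid with probability tending to one. So the expected number of distinct new symbols is $o(n)$.

*Step 2: links must be used.* Let $\mathcal O$ be the set of distinct rare output features. Under the target law,
$$\mathbb E\sum_{x\in\mathcal O}u(x)=0,\qquad\mathbb E|\mathcal O|\ge m\mu(1-\nu).$$
Both statistics are bounded by $n$, so both relations hold for the decoupler up to $o(n)$. In the first we may then replace $u(x)$ by $\hat u(x)=\mathbb E[u(x)\mid\text{data}]$. A symbol of $\mathcal O$ that is not new falls into one of four cases.

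(a) Its index occurs once in the data, in a link. Then $\hat u=\theta$.

(b) Its index occurs once, not in a link. Then $\hat u=-\theta'\le-\theta\mu$. By the counts above, there are at least $(R-O(\nu))n\mu-o(n)$ such symbols in expectation.

(c) Its index occurs $d\ge2$ times, never in a link. Then $|\hat u|\le\tanh(d\operatorname{artanh}\theta')\le d\theta'$. These symbols contribute $O(\nu n\mu^2)$ to the expected sum.

(d) Its index occurs repeatedly, including in a link. That link is not lonely, so these symbols also contribute $O(\nu n\mu^2)$.

Case (a) must balance case (b). It therefore contains at least $(R-O(\nu))n\mu^2-o(n)$ symbols in expectation. The same holds for labels. By inclusion–exclusion,
$$\mathbb E\,\#\{\text{lonely links with both entries in the output}\}\ge(2R-1-O(\nu))\,n\mu^2-o(n).\tag{5}$$

*Step 3: using both entries is detectable.* For each rare index $i$ on either side, let $a_i$ be the sum of $e$ over the distinct output symbols with that index. Then $|a_i|\le4$. Put
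$$F=\sum_i\sigma_ia_i,\qquad q=\sum_ia_i^2\le4n,\qquad\Psi=e^{q/(2n)}\cos(F/\sqrt n).$$
Under the target law, the output is independent of $\sigma$. So
$$\mathbb E\Psi=\mathbb E\Big[e^{q/(2n)}\prod_i\cos(a_i/\sqrt n)\Big]\to1 .$$
Since $|\Psi|\le e^2$, the decoupler must give the same limit.

Under the decoupler, condition on the data, the output, and the signs $\sigma_i$ of all indices in non-lonely links. The remaining signs form independent symmetric blocks. Each block is a single fair sign, or the pair belonging to a lonely link $(x,y)$ with indices $i,j$. For such a pair, $\mathbb E\,\sigma_i\sigma_j=\theta e_xe_y$. The conditional variance of $F$ is thus $q+\Gamma$, where
$$\Gamma=2\theta\sum_{\text{lonely links}}(a_ie_x)(a_je_y)-\sum_{\text{conditioned }i}a_i^2,\qquad|\Gamma|\le32\,\#\{\text{links}\}.$$
Multiplying the characteristic functions of these $O(n)$ bounded blocks gives
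$$\mathbb E\Psi\le\mathbb E\,e^{-\Gamma/(2n)}+o(1).$$

For a lonely link, $a_ie_x$ is the indicator that $x$ is output, unless a new symbol has index $i$. Step 1 and (5) therefore give
$$\mathbb E\Gamma\ge2\theta(2R-1-O(\nu))\,n\mu^2-o(n).$$
Also $\Gamma/n$ is bounded, and $\mathbb E(\Gamma/n)^2=O(\mu^4)+o(1)$. Expanding the exponential yields
$$\mathbb E\Psi\le1-\theta\,(2R-1-O(\nu))\,\mu^2+o(1).$$
Since $\mu\to\nu\kappa/9>0$, a sufficiently small $\nu$ contradicts $\mathbb E\Psi\to1$. ∎

### 4.4. The all-or-nothing law

**Theorem 2.** Fix $\rho_0\in(0,1)$, $B\ge2$ and any sequence $k_n\ge2$. Let $R^*$ be the supremum of the rates of decouplers whose error tends to zero uniformly over $\mathcal P_{k_n}$. Then
$$R^*=\begin{cases}\dfrac1{1+\rho_0}&\text{if }k_n/n\to0,\\[3mm]\dfrac12&\text{otherwise.}\end{cases}$$

*Proof.* If $k_n/n\to0$, combine Proposition 4.2 with the binary example after Theorem 1. Otherwise, sample splitting attains rate $1/2$, and Proposition 4.3 excludes every larger rate. ∎

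### 4.5. Short note: why the density ratio is bounded

The bound $c\le B$ cannot simply be dropped from Theorem 2, even for $k=2$.

**Proposition 4.4.** For any $\rho_0>0$, no decoupler of rate $R>1/2$ has vanishing error uniformly over all laws on $\{0,1\}^2$ with $\rho(P)\le\rho_0$.

*Proof.* Give the cells $(1,1),(1,0),(0,1)$ masses $a/n,\,b/n,\,b'/n$. Then $\rho(P)\to a/\sqrt{(a+b)(a+b')}$, which is below $\rho_0$ on a nonempty open set of positive parameters.

Let $\pi_n(i,j,l)$ be the probability that the output contains only zeros, given that these cells have counts $i,j,l$. It does not depend on $P$. Along a subsequence, $\pi_n$ converges pointwise to some $\pi$ with values in $[0,1]$. If the error vanishes, the Poisson limit gives, on that open set,
$$\sum_{i,j,l}\pi(i,j,l)\frac{a^i\,b^j\,b'^{\,l}}{i!\,j!\,l!}=\exp\big((1-2R)a+(1-R)(b+b')\big).$$
Both sides are entire, so $1-2R=\pi(1,0,0)\ge0$. ∎

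## 5. Discussion

The results have three consequences for resampled baselines.

- **A guarantee for every learner.** Any predictor trained on the decoupled sample has, up to $\operatorname{err}_n(P)$, the law it would have on independent data. It can still exploit the marginals, so the original objection of Burkart and Király [7] stands.
- **An operational meaning for maximal correlation.** One independent pair costs $1+\rho$ dependent pairs.
- **Removal is easier than learning.** On $k\times k$ tables, splitting can be beaten just beyond the order $n\asymp k$ at which dependence becomes testable.

Our guarantees are asymptotic and require an upper bound on $\rho$. We make no claim about performance at moderate sample sizes. The results concern dependent data, and do not affect the exactness of permutation tests under the null. We leave open the cases of three or more variables, a continuous conditioning variable, and a fixed law with infinite $\chi^2$-information.

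## Appendix A. Matrix estimates for Algorithm 2

We prove (3). For opposite bins, let $\bar c_{vw}\le B$ be the average of $c$ over their product. Then $(T_V)_{vw}=\bar c_{vw}\sqrt{p_vp_w}$. The other entry of a row in bin $v$ falls into bin $w$ with probability $W_{vw}=\bar c_{vw}p_w$. For served $v$,
$$\bar A_{vw}=\frac\gamma\ell\big(1-(1-W_{vw})^\ell\big),\qquad 0\le\gamma W_{vw}-\bar A_{vw}\le\gamma W_{vw}\min(1,\ell W_{vw}).$$
Unserved rows of $\bar A$ are zero. Since $K\sum_{w\in V}p_w^2=2+\Delta$, we have $\|\bar A\|_{\rm HS}^2\le\gamma^2B^2(2+\Delta)$. This is the first claim.

For the second, split according to whether $p_w\le2/K$. If $p_w>2/K$, then $p_w^2\le4(p_w-1/K)^2$. Hence
$$\sum_{v,w}W_{vw}^2\min(1,\ell W_{vw})^2\le B^2\big[(2+\Delta)(2B\ell/K)^2+4\Delta\big]\to0 .$$
A bin in $G$ receives a binomial number of rows with mean at least $s/2$, and $\ell=o(s)$. So only $o_P(K)$ bins are unserved. Every row of $W$ has squared norm $O(1/K)$. Together these bounds give $\|\bar A-\gamma W\|_{\rm HS}\to0$ in probability.

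Finally, $\sqrt{p_vp_w}$ lies between $p_v$ and $p_w$, which gives
$$\|W-T_V\|_{\rm HS}^2\le4B^2\Delta,\qquad\|\Pi-T^0_V\|_{\rm HS}^2\le2\Delta .$$
Since $S_V=T_V-T^0_V$ and $\Delta\to0$, (3) follows. ∎
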